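# Bounding the Latent Simulation Error of Markov Processes via the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov process can be simulated cheaply by encoding its state once and making large time jumps in the representation space. Federici et al. (2024) proved that the Kullback–Leibler error of $K$ such jumps is at most $K$ times the autoinformation gap of the encoder. Their proof lifts the simulation back to the state space and computes a ratio of path densities. We prove the same theorem with no lifted process, no inverse of the encoder, and no densities. By the chain rule, each jump costs two conditional mutual informations, and one data processing inequality bounds their sum by the gap. The same inequality gives the accompanying guarantees on sufficiency, the Markov property, and slower time scales.

## 1 Introduction

Many physical systems are Markov processes whose interesting behavior is far slower than the step needed to integrate them. Latent simulators address this mismatch by replacing the state with a small representation and learning its transitions over a long lag time (Sidky et al., 2020). The representation is usually not Markov, so treating it as Markov introduces an error.

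Federici et al. (2024) bound this error by the *autoinformation gap*, the mutual information between consecutive states that is lost by encoding them. This bound, their equation 4, is the main theoretical result behind the Time-lagged Information Bottleneck. It allows stochastic encoders, arbitrary noisy targets, and chains out of equilibrium. Although the simulator never produces a state, their proof constructs a trajectory of states for it and compares that trajectory with the true one.

Our contributions are the following. (i) We prove the full bound in two short displays, using only the variables that the simulator samples. (ii) We obtain the guarantees on sufficiency, the Markov property, and slower time scales from the first of these displays, in place of three separate derivations. (iii) We show that three side statements of the original paper are false as written, and prove corrected versions. The main bound depends on none of the three.

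## 2 Method

Section 2.1 recalls the simulation scheme and its error. Section 2.2 presents the one-jump inequality and the main bound, and Section 2.3 collects further consequences. Notation is fixed in Appendix A.

### 2.1 Latent Simulation

Let $[x_t]$ be a homogeneous Markov chain with any initial distribution. A *representation* $z_t\sim p_\theta(z_t|x_t)$ and a *target* $y_t\sim p(y_t|x_t)$ are each generated from the current state with fresh noise. Either may be deterministic.

Fix a starting time $t$, a lag $\tau\ge1$ and a number of jumps $K\ge 1$, and write $t_k:=t+k\tau$. *Latent Simulation* (LS) encodes $x_t$ into $z_t$ and then, for $k=1,\dots,K$, samples

$$
z_{t_k}\sim p(z_{t_k}|z_{t_{k-1}}),\qquad y_{t_k}\sim p(y_{t_k}|z_{t_k}). \tag{1}
$$

These are the conditional distributions of the true process at the indicated times. Writing $p^{LS}$ for the resulting distribution, the *latent simulation error* is

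$$
\mathrm{Err}_t:=\mathrm{KL}\big(p([y_{t_k}]_{k=1}^K|x_t)\,\|\,p^{LS}([y_{t_k}]_{k=1}^K|x_t)\big).
$$

The autoinformation gap is

$$
AIG(z_t;\tau):=I(x_t;x_{t+\tau})-I(z_t;z_{t+\tau}),
$$

and the gap $AIG([z_t]_{t=s}^T;\tau)$ of a sequence is its average over $t=s,\dots,T-\tau$.

### 2.2 The Cost of Forgetting

An exact sampler would condition each draw on everything sampled before it. The sampler in equation 1 forgets this history twice per jump: once when it draws the representation and once when it draws the target. Each omission costs a conditional mutual information, and one gap pays for both.

Call a tuple of states, representations and targets a *past at $t$* if all its time indices are at most $t$, and a *future at $t$* if they are all at least $t$.

**Lemma 1.** *Cost of One Jump (proof in Appendix B.3).*
*If $a$ is a past at $t$ that includes $z_t$, and $b$ is a future at $t+\tau$, then*

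$$
\underbrace{I(a;z_{t+\tau}|z_t)}_{\text{Forgotten by the transition}}+\underbrace{I(a;b|z_{t+\tau})}_{\text{Forgotten by the prediction}}\le AIG(z_t;\tau).
$$

We apply the lemma to the history of the sampler,

$$
h_k:=(x_t,z_t,\ z_{t_1},y_{t_1},\ \dots,\ z_{t_k},y_{t_k}).
$$

**Theorem 2.** *Latent Simulation Error (proof in Appendix B.4).*
*For every starting time $t$,*

$$
\mathrm{Err}_t\le\sum_{k=1}^K\Big[I(h_{k-1};z_{t_k}|z_{t_{k-1}})+I(h_{k-1};y_{t_k}|z_{t_k})\Big]\le\sum_{k=0}^{K-1}AIG(z_{t_k};\tau). \tag{2}
$$

*In particular, if $t$ is uniform on $\{s,\dots,s+\tau-1\}$ and $T:=s+(K+1)\tau-1$, then*

$$
\mathbb E_t[\mathrm{Err}_t]\le K\,AIG([z_t]_{t=s}^T;\tau). \tag{3}
$$

Equation 3 is the bound of Federici et al. (2024), under the same hypotheses. Appendices B.3 and B.4 contain its entire proof.

### 2.3 From One Jump to Sufficiency and Learned Simulators

Lemma 1 holds for any past and any future. Other choices of $a$ and $b$ give the remaining guarantees.

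**Corollary 3.** *Sufficiency, Markov Property and Slower Information (proof in Appendix B.5).*
*For every $\tau'\ge\tau$, every target, and every past $a$ at $t$:*

1. $I(z_t;y_{t+\tau'})\le I(x_t;y_{t+\tau'})\le I(z_t;y_{t+\tau'})+AIG(z_t;\tau)$;
2. $I(a;z_{t+\tau'}|z_t)\le AIG(z_t;\tau)$;
3. $AIG(z_t;\tau')\le AIG(z_t;\tau)+AIG(z_{t+\tau'-\tau};\tau)$.

*Hence, if $AIG([z_t]_{t=s}^T;\tau)=0$, then within $[s,T]$ and at every lag $\tau'\ge\tau$ the representations are sufficient for all targets, form a Markov chain, and have zero gap.*

This recovers Lemmas 1–3 of Federici et al. (2024) except for two clauses: that sufficiency implies a zero gap, and that the latent chain is homogeneous. Both fail in general (Section 4), and Appendix B.7 proves them under additional hypotheses.

In practice, the two distributions in equation 1 are replaced by learned models $q_\phi$ and $q_\psi$, giving a distribution $q^{LS}$. Each draw then also pays for its own modeling error.

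**Corollary 4.** *Learned Transition and Prediction (proof in Appendix B.6).*

$$
\begin{aligned}
&\mathrm{KL}\big(p([y_{t_k}]_{k=1}^K|x_t)\,\|\,q^{LS}([y_{t_k}]_{k=1}^K|x_t)\big)\le\sum_{k=1}^K\Big[AIG(z_{t_{k-1}};\tau)\\
&\qquad+\mathrm{KL}\big(p(z_{t_k}|z_{t_{k-1}})\,\|\,q_\phi(z_{t_k}|z_{t_{k-1}})\big)+\mathrm{KL}\big(p(y_{t_k}|z_{t_k})\,\|\,q_\psi(y_{t_k}|z_{t_k})\big)\Big].
\end{aligned}
$$

## 3 Related Work

The only earlier proof of equation 3 in full generality that we know is that of Federici et al. (2024, Appendix B.9). It extends the simulator to the state space through the Bayesian inverse $p(x_t|z_t)$ of the encoder. It then passes from targets to states and from states to state–representation pairs, factorizes both path densities, applies Bayes' rule, and regroups the logarithms. The construction is a stochastic version of the *lifting* used by Deng et al. (2011) to aggregate finite chains. Our proof needs neither the construction nor the density calculation. Its intermediate bound is also different: the middle term of equation 2 can equal the error when the divergence to the lifted process is infinite (Section 4).

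Work on Markov aggregation controls the first of the two costs in Lemma 1. For a partition of a stationary finite chain, Geiger et al. (2015, Theorem 1) use a second lifting to bound the divergence rate between $[z_t]$ and its Markov approximation by $I(x_t;z_{t+1}|z_t)$. This is the difference between the classical entropy bounds for a function of a Markov chain (Birch, 1962). Amjad et al. (2020) treat stochastic encoders without lifting, and compare this cost with the gap. These bounds concern the representations alone. Covering arbitrary targets adds the second cost, and bounding the two costs separately would give $2K$ in equation 3. Our observation is that they are consecutive terms of one chain rule, which gives the constant $K$ directly.

The ingredients are standard. Expressing the divergence to a graphical approximation through mutual informations is familiar from Chow and Liu (1968) and from Bayesian network selection (Cowell, 2001). Federici et al. (2024) bound instances of each cost individually in their Appendices B.3 and B.6, and item 3 of Corollary 3 is their Appendix B.7. Related properties of information-maximizing representations are studied by Ryabko (2013) and Rakelly et al. (2021).

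## 4 Examples

The first two examples examine the sharpness of Theorem 2. The last three disprove the side statements mentioned in the introduction. The explicit chains use $\tau=1$.

**Equality.** Let the encoder be deterministic and take $y_t=x_t$. Under both $p$ and $p^{LS}$, the history $h_K$ is the same function of $x_t$ and the targets, so the first inequality in equation 2 is an equality. So is the second, since Lemma 1 is applied with $a$ containing $x_{t_{k-1}}$ and $b=x_{t_k}$. The constant $K$ is therefore optimal.

**Deterministic dynamics.** Let $x_0$ be uniform on $[0,1)$, let $x_{t+1}=2x_t \bmod 1$, and let $y_t=z_t$ be the first binary digit of $x_t$. The true targets are determined by the initial state, whereas LS outputs independent fair bits. The error and the middle term of equation 2 both equal $K\log2$. The gap and the divergence to the lifted process are both infinite.

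**Sufficiency with a positive gap.** Let $u_t$ be independent fair bits, $x_t=(u_{t-1},u_t)$ and $z_t=u_t$. The next state depends on $x_t$ only through $z_t$, so $z_t$ is sufficient for every $y_{t+1}$. Yet $I(x_t;x_{t+1})=\log 2$ and $I(z_t;z_{t+1})=0$. This disproves the converse direction of Lemma 1 in Federici et al. (2024), whose Appendix D.2 already distinguishes the two conditions.

**Zero gap without homogeneity.** Let $x_t=t\bmod 3$, and let $z_t$ indicate whether $x_t=2$. Nothing is random, so all gaps vanish. The representations begin $0,0,1$, which no homogeneous chain produces with probability one. This disproves the homogeneity clause of their Lemma 2.

**Learned predictions.** Their equation 3 states Corollary 4 with $\mathrm{Err}_t$ in place of the sum of gaps. To see that this fails, let $x_t=y_t$ be a single uniform sign, constant in time. Let $z_t$ be $x_t$ times a fresh sign of mean $1/2$. The encoder, latent transition and predictor then multiply their inputs by independent signs of means $1/2$, $1/4$ and $1/2$.

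Take $K=1$, keep the exact transition, and let $q_\psi$ use mean $1/2-\delta$. The correct target has probability $(17-2\delta)/32$ under $q^{LS}$, so the error exceeds $\mathrm{Err}_t$ by at least $2\delta/17$. The modeling errors sum to $O(\delta^2)$, which is smaller for small $\delta>0$.

## 5 Conclusions

The latent simulation bound follows from the chain rule and data processing, applied to the variables that the simulator samples. The argument covers continuous states and deterministic encoders without modification. Its one-jump inequality also gives sufficiency, the Markov property, and preservation of slower information.

**Limitations and Future Work.** Like the original, the bound averages over the initial state and does not control the error from each individual state. It is also a bound on whole trajectories, for which linear growth in $K$ is unavoidable. Better estimates for the final target alone, under mixing assumptions, are not addressed here.

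## A Notation

All variables take values in standard Borel spaces, and $p(b|a)$ denotes a conditional distribution, which need not have a density. Juxtaposition denotes a tuple, and logarithms are natural. As in Federici et al. (2024), a conditional divergence is averaged over the conditioning variables under $p$. Conditional mutual information is

$$
I(a;b|c):=\mathrm{KL}\big(p(b|a,c)\,\|\,p(b|c)\big)\in[0,\infty]. \tag{4}
$$

It is symmetric in $a$ and $b$, and it vanishes exactly when they are independent given $c$. Whenever a gap appears, its subtracted term is understood to be finite, since otherwise the gap is undefined. The gap itself may be infinite.

## B Proofs

### B.1 General Assumptions

**(A.1)** Each $z_t$ and each $y_t$ is a time-independent function of $x_t$ and its own noise. The noises are mutually independent and independent of the chain, and their distributions do not depend on time.

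**(A.2)** The states $[x_t]$ form a homogeneous Markov chain.

Given a state, the variables before it, at its time, and after it are thus independent. In particular, $a - x_t - x_{t+\tau} - b$ is a Markov chain whenever $a$ is a past at $t$ and $b$ is a future at $t+\tau$.

### B.2 Properties

We use three textbook facts, all valid with values in $[0,\infty]$ (Polyanskiy and Wu, 2025, Chapters 2 and 3).

**(P.1) Chain rule for divergence.**

$$
\mathrm{KL}(p(a,b)\|q(a,b))=\mathrm{KL}(p(a)\|q(a))+\mathrm{KL}(p(b|a)\|q(b|a)).
$$

**(P.2) Chain rule for mutual information.**

$$
I(a;bc|d)=I(a;b|d)+I(a;c|bd).
$$

**(P.3) Data processing.** If $a-b-c-d$ is a Markov chain, then $I(a;d)\le I(b;c)$.

Since all terms are non-negative, (P.1) and (P.2) also show that including more variables cannot decrease a divergence or a mutual information.

### B.3 Cost of One Jump

*Proof of Lemma 1.* Since $a$ includes $z_t$,

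$$
\begin{aligned}
I(z_t;z_{t+\tau})+I(a;z_{t+\tau}|z_t)+I(a;b|z_{t+\tau})
&\overset{\text{(P.2)}}{=}I(a;z_{t+\tau})+I(a;b|z_{t+\tau})\\
&\overset{\text{(P.2)}}{=}I(a;z_{t+\tau}\,b)\\
&\overset{\text{(P.3)}}{\le}I(x_t;x_{t+\tau}).
\end{aligned}
$$

Subtract $I(z_t;z_{t+\tau})$. ∎

### B.4 Latent Simulation Error

*Proof of Theorem 2.* Start LS from the true distribution of $x_t$, so that $p$ and $p^{LS}$ agree on $h_0=(x_t,z_t)$. Then $\mathrm{Err}_t$ is the divergence between their marginals on $(x_t,[y_{t_k}]_{k=1}^K)$, which is part of $h_K$. Expanding $h_K$ in the order in which it is sampled gives

$$
\begin{aligned}
\mathrm{Err}_t&\overset{\text{(P.1)}}{\le}\mathrm{KL}\big(p(h_K)\,\|\,p^{LS}(h_K)\big)\\
&\overset{\text{(P.1)}}{=}\sum_{k=1}^K\Big[\underbrace{\mathrm{KL}\big(p(z_{t_k}|h_{k-1})\,\|\,p(z_{t_k}|z_{t_{k-1}})\big)}_{I(h_{k-1};\,z_{t_k}|z_{t_{k-1}})}+\underbrace{\mathrm{KL}\big(p(y_{t_k}|h_{k-1},z_{t_k})\,\|\,p(y_{t_k}|z_{t_k})\big)}_{I(h_{k-1};\,y_{t_k}|z_{t_k})}\Big],
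\end{aligned}
$$

where the braces are the definition in equation 4. Lemma 1, with $a=h_{k-1}$ and $b=y_{t_k}$, bounds the $k$-th summand by $AIG(z_{t_{k-1}};\tau)$. This proves equation 2.

For $s\le t<s+\tau$ and $0\le k<K$, the times $t+k\tau$ list each of the $K\tau$ integers $s,\dots,T-\tau$ once. Averaging equation 2 over the $\tau$ starting times therefore gives equation 3. ∎

### B.5 Sufficiency, Markov Property and Slower Information

*Proof of Corollary 3.* For every past $a$ at $t$ and future $b$ at $t+\tau$,

$$
I(a;b|z_{t+\tau})\le AIG(z_t;\tau)\qquad\text{and}\qquad I(a;b|z_t)\le AIG(z_t;\tau). \tag{5}
$$

The first inequality follows from Lemma 1 after adding $z_t$ to $a$. The second follows by exchanging past and future, since the proof of Lemma 1 uses only the Markov chain in Appendix B.1, which can be read in either direction.

By (A.1) and (P.2),

$$
I(x_t;b)=I(x_tz_t;b)=I(z_t;b)+I(x_t;b|z_t). \tag{6}
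$$

Item 1 follows from equations 5 and 6 with $b=y_{t+\tau'}$. Item 2 is equation 5 with $b=z_{t+\tau'}$. For item 3, put $t':=t+\tau'$ and use the identity in equation 6 at time $t$ and then at time $t'$:

$$
I(x_t;x_{t'})=I(z_t;z_{t'})+I(z_t;x_{t'}|z_{t'})+I(x_t;x_{t'}|z_t).
$$

Equation 5 bounds the last two terms by $AIG(z_{t'-\tau};\tau)$ and $AIG(z_t;\tau)$, respectively.

Finally, gaps are non-negative by Lemma 1, so a sequence has zero gap exactly when every term in its average is zero. ∎

### B.6 Learned Transition and Prediction

*Proof of Corollary 4.* Expand the divergence between $p(a,b,c)$ and $p(a,c)\,q(b|c)$ with (P.1), first in the order $c,a,b$ and then in the order $c,b,a$. This yields

$$
\mathrm{KL}\big(p(b|a,c)\,\|\,q(b|c)\big)=I(a;b|c)+\mathrm{KL}\big(p(b|c)\,\|\,q(b|c)\big).
$$

Repeat Appendix B.4 with $q^{LS}$ in place of $p^{LS}$. By this identity, each braced term increases by the corresponding modeling error, and Lemma 1 applies as before. ∎

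### B.7 Converse and Homogeneity

**Statement.** *Suppose that $(x_t,x_{t+\tau})$ and $(x_{t+\tau},x_t)$ have the same distribution, as in a stationary reversible chain, and that $I(x_t;x_{t+\tau})<\infty$. If $z_t$ is sufficient for every target $y_{t+\tau}$, then $AIG(z_t;\tau)=0$.*

*Proof.* Sufficiency for the target $x_{t+\tau}$ and equation 6 show that $x_t$ and $x_{t+\tau}$ are independent given $z_t$. By (A.1), so are $x_t$ and $z_{t+\tau}$. Using equation 6, symmetry and sufficiency in turn,

$$
I(z_t;z_{t+\tau})=I(x_t;z_{t+\tau})=I(z_t;x_{t+\tau})=I(x_t;x_{t+\tau}).
$$

∎

**Statement.** *Suppose that $AIG([z_t]_{t=s}^T;\tau)=0$. Suppose also that for some $m\in[s,T-\tau]$, every $p(x_t)$ with $t\in[s,T-\tau]$ is absolutely continuous with respect to $p(x_m)$, as in a stationary chain. Then a single kernel is a version of $p(z_{t+\tau}|z_t)$ for all these $t$.*

*Proof.* By (A.1) and (A.2), the distribution of $z_{t+\tau}$ given $(x_t,z_t)$ is $G(\cdot|x_t)$ for a kernel $G$ that does not depend on $t$. Let $L$ be a version of $p(z_{m+\tau}|z_m)$. Item 2 of Corollary 3, with $a=x_m$, gives $G(\cdot|x_m)=L(\cdot|z_m)$ almost surely. The encoder does not depend on time, so $p(x_t,z_t)$ is absolutely continuous with respect to $p(x_m,z_m)$. Hence $G(\cdot|x_t)=L(\cdot|z_t)$ almost surely, and conditioning on $z_t$ shows that $L$ is the required kernel. ∎
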